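# Epidemic changepoint detection at the exact threshold, with and without nuisance changes

Claude

*Autonomous unpublished manuscript*

## Abstract

An epidemic change is a stretch of a time series in which a parameter leaves its background level and later returns. For Gaussian changes in mean or variance on an unknown but fixed background, Juodakis and Marsland (2020) gave a consistency theorem in which both the required signal strength and the location error carry a factor $\log(n)^{1+\delta}$. They left consistency under nuisance changes of the background unresolved.

We propose a detector with one finite-sample guarantee covering both settings. The number of segments may grow with $n$, and nuisance changes may have any size. With probability $1-\eta$, the detector counts the $k$ segments exactly and locates them with the optimal factor $\log(k/\eta)$. For separated segments, a matching lower bound gives the required signal strength with its exact constant, for both mean and variance. For mean shifts of size $z$ and length $L$, among nuisance changes at least $w$ apart, the threshold is
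$$|z|\sqrt{L(1-L/w)}=\sqrt{2\log(n/(L\eta))}+\sqrt{2\log(k/\eta)}.$$

## 1 Introduction

Tests for a change in the distribution of a time series go back at least to Page (1954). Levin and Kline (1985) adapted them to changes that are followed by a return to normal. Such epidemic segments describe, for example, disease outbreaks and protein binding peaks along a genome.

In these applications the normal level is seldom known, and it may shift for reasons of no interest. Juodakis and Marsland (2020) modelled such shifts as nuisance segments, which differ from signals only in lasting longer. They proposed one algorithm for a fixed unknown background and another for nuisance changes. Their consistency theorem covers the first, while the second was assessed by simulation.

Our aim is to find how strong the segments must be for their number and positions to be recoverable in either setting. The obstacle is that a nuisance shift can be too weak to estimate, and yet make a false signal much more likely. We therefore use a local test that is valid for every admissible background, so that the nuisance process need not be estimated.

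Section 2 reviews earlier results. Section 3 presents the detector and its consistency theorem, and Section 4 gives the matching lower bounds. The longer proofs are in the appendices.

## 2 Background

All intervals are sets of integers. We observe $x_1,\dots,x_n$ from one of two models,
$$x_t=\theta_t+\varepsilon_t\quad\text{(mean)},\qquad x_t=e^{\theta_t/2}\varepsilon_t\quad\text{(variance)},$$
with independent $\varepsilon_t\sim\mathcal N(0,1)$. The parameter is the sum of a background $\nu_t$ and $k\ge0$ signal segments, numbered from left to right:
$$\theta_t=\nu_t+\sum_{i=1}^k z_i\,\mathbf 1\{t\in I_i\},\qquad I_i=(s_i,e_i],\quad L_i=e_i-s_i\ge1,\quad z_i\ne0.$$

The Kullback–Leibler divergence of an observation at level $\theta+u$ from one at level $\theta$ is
$$\psi(u)=u^2/2\quad\text{(mean)},\qquad \psi(u)=(e^u-1-u)/2\quad\text{(variance)}.$$
We measure the strength of a change by $\Delta_i=\psi(-|z_i|)$. In both models $\psi$ is convex and
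$$\psi(\pm cz)\ge c^2\psi(-|z|)\qquad(0\le c\le1).\tag{1}$$
For the variance this follows from $\psi(u)=\frac{u^2}{2}\int_0^1(1-t)e^{tu}\,dt$.

One approach to detection minimises a penalised cost (Fisch et al., 2018; Zhao and Yau, 2019). Fisch et al. proved consistency for an unknown constant background when the segments have length at most $\sqrt n$. Theorem 2 of Juodakis and Marsland (2020) drops this restriction. It asserts that if $L_i\Delta_i>\log(n)^{1+\delta}$ for all $i$, then, with probability at least $1-Cn^{-\epsilon}$,
$$\hat k=k,\qquad |\hat s_i-s_i|,\ |\hat e_i-e_i|<\frac{A}{\Delta_i}\log(n)^{1+\delta}\quad\text{for all }i.\tag{2}$$
The strength measure in this line of work, due to Fisch et al., is at most $\log(1+z^2/4)$ for the mean and $\log\cosh(z/2)$ for the variance. Neither exceeds our $\Delta$, so our guarantees also hold with their measure.

A statement such as (2) also needs a condition on the gaps, which is explicit in Fisch et al. Recall the Bretagnolle–Huber inequality: the two error probabilities of a test between laws at divergence $D$ sum to at least $e^{-D}/2$ (Tsybakov, 2009, Lemma 2.6). Hence two equally high segments $G$ points apart can be told from one merged segment, with error at most $\eta$, only if
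$$G\Delta\ge\log(1/(4\eta)).\tag{3}$$

Sharper results are available for changes in mean. With a known background, Jeng et al. (2010) and Kou (2017) obtained exact constants for identifying segments. Kou allows polylogarithmically many segments, spaced much more than $L\log n$ apart, and leaves polynomially many as an open problem. For general changepoints, Verzelen et al. (2023) obtained optimal detection and location rates up to constant factors. Jang and Walther (2024) found the exact constant for detecting many changepoints simultaneously, and Davis and Walther (2026) treated false discovery rate control.

These results do not decide which changes are signal and which are nuisance. The threshold of Jang and Walther has the same two square-root terms as ours. The factor $1-L/w$ in ours is the price of making that decision.

## 3 Detection of changepoints with an unknown, changing background

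### 3.1 Problem setup

The user supplies an integer $2\le w\le n$ that separates signal durations from nuisance durations. We assume:

* **(A1)** $\nu$ is weakly monotone on every interval of at most $w+1$ points.
* **(A2)** $\nu$ is constant on $(s_i-w,e_i+w]\cap(0,n]$ for every $i$.
* **(A3)** There are integers $1\le B_i\le w-L_i$ such that the intervals $T_i=(s_i-B_i,e_i+B_i]$ are disjoint subsets of $(0,n]$.

Condition (A1) holds for any step function whose changes are at least $w$ apart, and it also permits trends. Such locally monotone sequences are familiar from median filtering (Gallagher and Wise, 1981).

The distance $w$ in (A2) is needed for identifiability. Consider four pieces at levels $0,z,0,z$, with the middle two of length $w-1$. Either middle piece could be read as the signal.

The flank lengths $B_i$ are not supplied to the detector. Condition (A3) also requires some background at the ends of the series, since levels $0,z,0$ could otherwise be read as two segments.

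For a fixed unknown background we take $w=n$. Then (A1) and (A2) are automatic, and segment lengths are unrestricted.

To state the threshold, let
$$\mathcal D(L,B;\lambda)=\{(u,v):L\psi(u)+B\psi(v)\le\lambda\},$$
where $B=\infty$ means that $v=0$ and $L\psi(u)\le\lambda$. For a sign $\sigma=\pm1$, define
$$\rho_\sigma(L,B;\lambda)=\max_{(u,v)\in\mathcal D(L,B;\lambda)}\sigma(u-v),\qquad Z_\sigma(L,B;a,b)=\rho_\sigma(L,B;a)+\rho_{-\sigma}(L,B;b).$$
In the mean model,
$$Z_\sigma(L,B;a,b)=\sqrt{1/L+1/B}\,\big(\sqrt{2a}+\sqrt{2b}\big).$$

The function $\rho_\sigma$ is nonincreasing in $L$ and $B$, and is unchanged when all three arguments are multiplied by the same constant. As $\psi$ is convex, $\rho_\sigma$ is concave and nondecreasing in $\lambda$, and it vanishes at $\lambda=0$. Hence
$$\rho_\sigma(L,B;c\lambda)\le c\,\rho_\sigma(L,B;\lambda)\qquad(c\ge1).\tag{4}$$
Let $\omega_\pm(y)\ge0$ solve $\psi(\pm\omega)=y$, so that $\omega_+\le\omega_-$. Bounding $u$ and $v$ separately, or setting one of them to zero, gives
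$$\omega_+\Big(\frac{\lambda}{L\wedge B}\Big)\le\rho_\sigma(L,B;\lambda)\le2\,\omega_-\Big(\frac{\lambda}{L\wedge B}\Big).\tag{5}$$

### 3.2 Proposed method

Put $X_t=x_t$, $g(\theta)=\theta$ in the mean model, and $X_t=x_t^2$, $g(\theta)=e^\theta$ in the variance model. The fitted level of an index set $A$ is $\hat\theta(A)=g^{-1}(|A|^{-1}\sum_{t\in A}X_t)$. Fix an error level $\eta\in(0,1)$ and an accuracy $\gamma\in(0,1/2]$. Let $q$ be the least power of two with $q\ge16/\gamma$.

The method compares a candidate segment with its two flanks. We cut the flanks into blocks and pair each left block with a right block, so that every pair fits within $w+1$ points. If only nuisance changes are present, (A1) forces one block of each pair to be at least as high as the candidate. A rise is therefore tested against the higher block of every pair. This retains almost $w-L$ reference points, which is the number needed to reach the lower bound.

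To keep the number of tests small, candidates are rounded. Take integers $s<e$ and $B\ge1$ with $(s-B,e+B]\subset(0,n]$ and $L+B\le w$, where $L=e-s$. Let $L^\circ,B^\circ$ be the largest powers of two not exceeding $L,B$, and set
$$d=\max(1,L^\circ/q),\qquad h=\max(1,B^\circ/q),\qquad m=\Big\lfloor\frac{B-3(h-1)}{h}\Big\rfloor .$$
With $s'=h\lfloor s/h\rfloor$ and $e'=h\lceil e/h\rceil$, define
$$J=\big(d\lceil s/d\rceil,\ d\lfloor e/d\rfloor\big],\qquad P=(s'-mh,s'],\qquad Q=(e',e'+mh].$$
We call $\pi=(L^\circ,B^\circ,J,P,Q)$ a *probe*. It *lies in* an interval if that interval contains $P\cup J\cup Q$.

Cut $P$ and $Q$ into blocks $P_1,\dots,P_m$ and $Q_1,\dots,Q_m$ of length $h$, both numbered from left to right. A *reference set* is a union $F=\bigcup_jF_j$ with $F_j\in\{P_j,Q_j\}$. Put
$$M(L,B)=\frac nL\Big(1+\frac LB\Big)^2,\qquad \lambda_\pi=\Big(1+\frac1q\Big)^2\Big(\log\frac{M(L^\circ,B^\circ)}{\eta}+2q\Big),$$
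and $\rho^\sigma_\pi=\rho_\sigma(|J|,|P|;\lambda_\pi)$. The probe is *significant with sign $\sigma$* if
$$\min_F\ \sigma\{\hat\theta(J)-\hat\theta(F)\}>\rho_\pi^\sigma.\tag{6}$$
The minimum is found by taking from each pair the block with the larger value of $\sigma\sum X_t$.

**Algorithm 1. Segment detection with paired flanks**

1. Find all significant probes.
2. Set $r_0=0$. For $i=1,2,\dots$, let $r_i$ be the least $r$ such that a significant probe lies in $(r_{i-1},r]$. Stop when there is none, and let $\hat k$ be the number of values found.
3. Set $l_{\hat k+1}=n$. For $i=\hat k,\dots,1$, let $l_i$ be the greatest $l$ such that a significant probe lies in $(l,l_{i+1}]$.
4. For $i=1,\dots,\hat k$:
   * (a) Among the significant probes lying in $V_i=(r_{i-1},l_{i+1}]$, choose one with the smallest $\max J$. Call this value $t_i$ and the probe's sign $\sigma$. Put $W_i=V_i\cap[t_i-w,t_i+w]$.
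   * (b) Over all probes lying in $W_i$, compute $U=\max\{\sigma\hat\theta(J)-\rho_\pi^\sigma\}$ and $U'=\min\{\sigma\hat\theta(P)+\rho_\pi^\sigma\}$. Put $c_i=\sigma(U+U')/2$.
   * (c) Let $(\hat s_i,\hat e_i]$ maximise $\sigma\sum_{t\in A}\{X_t-g(c_i)\}$ over intervals $A$ with $t_i\in A\subset W_i$.
5. Output $\hat k$ and the intervals $(\hat s_i,\hat e_i]$.

Steps 2 and 3 are the two greedy constructions of a largest disjoint family of intervals. They find the same number of intervals, and $r_i\le l_{i+1}$, so $V_i$ always holds a significant probe. The probe chosen in step 4(a) lies in $W_i$ by Lemma 2(b) in Appendix A. The algorithm is therefore always well defined.

Several ingredients are borrowed. Scale-dependent thresholds and sparse interval systems follow Dümbgen and Spokoiny (2001) and Walther (2010). Jang and Walther (2024) count disjoint rejections, and local refinement of positions is used by Verzelen et al. (2023), among others. Taking the higher of two whole flanks is the "greatest-of" rule of radar detection (Hansen and Sawyers, 1980); test (6) makes this choice pair by pair.

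### 3.3 Consistency

**Theorem 1.** *Consider either model, assume (A1)–(A3), and let $K=66/\gamma$. Suppose that every segment, with $\sigma_i=\operatorname{sign}z_i$, satisfies*
$$|z_i|\ge(1+\gamma)\,Z_{\sigma_i}(L_i,B_i;\,a_i+K,\,b+K),\tag{7}$$
*where*
$$a_i=\log\frac{n}{L_i\eta}+2\log\Big(1+\frac{L_i}{B_i}\Big),\qquad b=\log\frac k\eta .$$
*Then Algorithm 1 returns $\hat k=k$ on an event $E$ with $\mathbb P(E)\ge1-\eta/2$. For every $i$ and $y>0$,*
$$\mathbb P(E,\ |\hat s_i-s_i|\ge y)\le2e^{-\gamma^2\Delta_iy/36},\tag{8}$$
*and likewise for $\hat e_i$. In particular,*
$$\mathbb P\Big(\hat k=k,\ \ |\hat s_i-s_i|,\,|\hat e_i-e_i|<\frac{36}{\gamma^2\Delta_i}\log\frac{8k}{\eta}\ \text{ for all }i\Big)\ge1-\eta.\tag{9}$$

Appendix A contains the proof. With high probability, every significant probe covers two signal endpoints, and every $T_i$ holds a significant probe. These two facts determine the count. The level $c_i$ then falls between the background and the signal, which reduces the location error to a random walk bound.

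A simpler condition allows a direct comparison with (2).

**Corollary 1.** *There is an absolute constant $C$ such that, under (A1)–(A3) and with $\gamma=1/2$, the conclusions of Theorem 1 hold whenever $(L_i\wedge B_i)\Delta_i\ge C\log(n/\eta)$ for all $i$.*

*Proof.* Both $a_i+K$ and $b+K$ are at most $\lambda=\log(4n^2/\eta)+132$. By (5), condition (7) holds if $|z_i|\ge6\,\omega_-(\lambda/(L_i\wedge B_i))$. By (1), this follows from $(L_i\wedge B_i)\Delta_i\ge36\lambda$. ∎

Taking $w=n$ and $\eta=n^{-\epsilon}$ gives (2) with $\log n$ in place of $\log(n)^{1+\delta}$, in both the assumption and the conclusion. The constants do not depend on $k$, and the fraction of background points may tend to zero. The condition on the gaps has the order shown to be necessary in (3). Taking $w<n$ gives the same guarantee under nuisance changes. Moreover, (8) bounds each individual error on the scale $1/\Delta_i$, with no logarithm.

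### 3.4 Computational cost

By Lemma 2(c), there are $O(q^3\sum M(L^\circ,B^\circ))=O(q^3nw)$ probes. Each is tested in $O(q)$ operations using cumulative sums. Maximality of $\hat k$ implies $l_i<r_i$, so no point belongs to more than two of the $V_i$. For fixed $\gamma$, the worst-case cost is thus $O(nw)$, counting an evaluation of $\rho_\sigma$ as one operation.

Keeping only probes with $B^\circ\ge cL^\circ$, for a fixed $c>0$, reduces this to $O(n\log w)$. The proof of Theorem 1 is unchanged provided $B_i\ge2cL_i$ for all $i$.

## 4 Limits of detection with a nuisance process

### 4.1 Number of segments

For $L+B\le w$, let $\mathcal M=\mathcal M(k,L,B,z)$ be the class of configurations that satisfy (A1)–(A3) and have at most $k$ segments, each with $(L_i,B_i,z_i)=(L,B,z)$. In this section $k\ge1$, $z\neq0$, $\sigma=\operatorname{sign}z$, and
$$a_0=\log\frac{n}{L\eta},\qquad b=\log\frac k\eta .$$
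Negative arguments of $Z_\sigma$ are read as zero.

**Theorem 2.** *Let $\gamma\in(0,1/2]$, $K=66/\gamma$, $\eta\le1/25$ and $n\ge6k(L+B)$. In the variance model, assume also $L\wedge B\ge64/\gamma^2$. Suppose that one of the following holds:*

*(i) $|z|\le(1-\gamma)\,Z_\sigma(L,\infty;\,a_0-K,\,b-K)$;*

*(ii) $B=w-L$ and $|z|\le(1-\gamma)\,Z_\sigma\big(L,B;\,\log\frac{n}{w\eta}-K,\,b-K\big)$.*

*Then every estimator miscounts the segments with probability greater than $\eta$ at some configuration in $\mathcal M$. In case (i), this holds even if the background is known to be zero.*

The proof, in Appendix B, hides one extra segment among many similar-looking stretches. In case (i) these are pure noise. In case (ii) they are nuisance segments of length exactly $w$ on a zero baseline, a special case of the model of Juodakis and Marsland (2020).

The two theorems match asymptotically. Let all parameters depend on $n$, with $\sigma$ fixed. We call $z^*$ *critical* if, for each fixed $\epsilon\in(0,1)$, there is a fixed $\gamma$ such that the following hold for all large $n$:

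* If $|z|\ge(1+\epsilon)z^*$, Algorithm 1 satisfies (9) at every configuration in $\mathcal M$.
* If $|z|\le(1-\epsilon)z^*$, every estimator miscounts with probability greater than $\eta$ somewhere in $\mathcal M$.

**Theorem 3.** *Assume $a_0\to\infty$, $\eta\le1/25$ and $n\ge6k(L+B)$. In the variance model, assume also $L\wedge B\to\infty$.*

*(a) If $B=w-L$ and $\log(w/B)=o(a_0)$, then $Z_\sigma(L,w-L;a_0,b)$ is critical.*

*(b) If $B/L\to\infty$, and in the variance model also $B/a_0\to\infty$, then $Z_\sigma(L,\infty;a_0,b)$ is critical. This holds whether the background is a known constant, an unknown constant, or any sequence allowed by (A1) and (A2).*

See Appendix C for the proof. The condition $\log(w/B)=o(a_0)$ holds, for example, whenever $L/w$ stays away from one. In the mean model, (a) is the formula in the abstract. Thus nuisance changes multiply the required value of $z^2$ by exactly $1/(1-L/w)$, to first order. If nuisance segments can be as short as twice the signal length, the required value doubles.

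Part (b) shows that an unknown background costs nothing to first order once the gaps are long compared with the segments. It gives the threshold for counting polynomially many segments, the range left open by Kou (2017).

In the variance model, the critical value in (b) is $\omega_+(a_0/L)+\omega_-(b/L)$ for an increase and $\omega_-(a_0/L)+\omega_+(b/L)$ for a decrease. These formulas cover segments of length comparable to $\log n$, where a normal approximation does not give the correct constant.

### 4.2 Segment positions

The order of the location bound in (9) cannot be improved.

**Proposition 1.** *Let $\eta\le1/25$. Suppose everything is known except the $e_i$, and each $e_i$ takes one of two values that differ by $y_i=\lfloor\log(k/(8\eta))/\Delta_i\rfloor$. Assume the segments are disjoint in all resulting configurations. Then for any estimator, one of these configurations has*
$$\mathbb P(|\hat e_i-e_i|\ge y_i/2\text{ for some }i)>\eta .$$

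*Proof.* We may assume that all $y_i\ge1$. Choose the $e_i$ independently and uniformly. They affect disjoint sets of observations, so the best probability of guessing all of them is the product of the individual best probabilities. By the Bretagnolle–Huber inequality, each factor is at most $1-e^{-y_i\Delta_i}/4\le1-2\eta/k$. The product is at most $e^{-2\eta}<1-\eta$. An estimator with all errors below $y_i/2$ identifies every $e_i$, which proves the claim. ∎

## 5 Discussion

We have extended the consistency guarantee for epidemic changes from a fixed unknown background to one with nuisance changes, and reduced the location error to its optimal order. In the regimes of Theorem 3, the signal condition is also necessary, including its constant. The guarantees concern a new detector. Whether the penalised cost algorithms of Juodakis and Marsland (2020) can attain them remains open.

We have not determined the exact constant for closely packed segments, whose gaps are comparable to their length and shorter than $2(w-L)$. Theorem 1 still applies there as a sufficient condition. Simultaneous changes in mean and variance are not covered. Finally, the numerical constants are conservative and we have run no simulations, so the thresholds would need calibration before use on short series.

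## A Proof of Theorem 1 (Consistency)

### A.1 Bounds on the noise

Let $\xi(A)$ be the fitted level $\hat\theta(A)$ computed from $\varepsilon_t$ in place of $x_t$. In both models,
$$\min_{t\in A}\theta_t+\xi(A)\le\hat\theta(A)\le\max_{t\in A}\theta_t+\xi(A).\tag{10}$$
Write $\Lambda(A,A')=|A|\psi(\xi(A))+|A'|\psi(\xi(A'))$. If $\Lambda(A,A')\le\lambda$, then $\mathcal D(|A|,|A'|;\lambda)$ contains $(\xi(A),\xi(A'))$, $(\xi(A),0)$ and $(0,\xi(A'))$. In that case, for either sign $\sigma$,
$$\max\big\{\sigma(\xi(A)-\xi(A')),\ \sigma\xi(A),\ -\sigma\xi(A')\big\}\le\rho_\sigma(|A|,|A'|;\lambda).\tag{11}$$

**Lemma 1.** *(a) Let $A_1\subset A_2\subset\cdots$ be fixed sets with $|A_j|=j$. For $u\ne0$ and $y>0$,*
$$\mathbb P\big(\xi(A_j)/u\ge1\text{ for some }j\ge y\big)\le e^{-y\psi(u)}.$$
*(b) For fixed disjoint nonempty sets $A,A'$ and any $\lambda\ge0$,*
$$\mathbb P\big(\Lambda(A,A')>(1+1/q)\lambda\big)\le4(q+1)^2e^{-\lambda}.$$

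*Proof.* The likelihood ratio of level $u$ against level $0$, evaluated on the noise in $A_j$, is a nonnegative martingale in $j$ with mean one. With $\xi=\xi(A_j)$, its logarithm is $j(u\xi-u^2/2)$ in the mean model and $j\{(1-e^{-u})e^\xi-u\}/2$ in the variance model. Each is at least $j\psi(u)$ when $\xi/u\ge1$. The maximal inequality for nonnegative martingales gives (a).

Applying (a) with both signs gives $\mathbb P(|A|\psi(\xi(A))>y)\le2e^{-y}$. Thus $|A|\psi(\xi(A))$ is stochastically dominated by $\log2$ plus a standard exponential variable. Its moment generating function at $q/(q+1)$ is therefore at most $2(q+1)$. Independence and Markov's inequality give (b). ∎

### A.2 Properties of the probes

**Lemma 2.** *(a) The probe built from $(s,e,B)$ has $J\subset(s,e]$, $P\subset(s-B,s]$ and $Q\subset(e,e+B]$. Also $|J|\ge(1-4/q)L$, $|P|\ge(1-4/q)B$ and $1\le m<2q$.*

*(b) For each $j$, the smallest interval containing $P_j\cup J\cup Q_j$ has at most $w+1$ points.*

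*(c) There are at most $48q^3M(L^\circ,B^\circ)$ probes with given $L^\circ,B^\circ$.*

*Proof.* We have $d-1\le L/q$, $h-1\le B/q$ and $h>B/(2q)$. Rounding moves an end by at most $d-1$ for $J$, and by at most $h-1$ for the flanks. Also
$$B-4(h-1)\le mh\le B-3(h-1).$$
These facts give (a). The interval in (b) has
$$e'-s'+(m+1)h\le L+2(h-1)+B-3(h-1)+h=L+B+1$$
points, and $L+B\le w$.

For (c), put $f=d\wedge h$. It divides $d$, $h$ and $L^\circ$, and $f\ge(L^\circ\wedge B^\circ)/q$. The probe is determined by $m$ and by the floors and ceilings of $s/f$ and $e/f$. There are at most $4n/f$ possibilities for the floor and ceiling of $s/f$. Given these, there are at most $6L^\circ/f$ for $e/f$, since $e-s<2L^\circ$. The total is at most $48qnL^\circ/f^2\le48q^3M(L^\circ,B^\circ)$. ∎

A *$\sigma$-witness* for a probe is a triple $p\in P_j$, $t\in J$, $p'\in Q_j$, with a common index $j$, such that
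$$\sigma\theta_t>\max(\sigma\theta_p,\sigma\theta_{p'}).$$
Suppose a probe has no $\sigma$-witness. Then for each $j$, the inequality $\sigma\theta\ge\max_J\sigma\theta$ holds throughout $P_j$ or throughout $Q_j$. Choosing one such block for each $j$ gives a nonrandom reference set $F_\pi^\sigma$. By (10),
$$\sigma\{\hat\theta(J)-\hat\theta(F_\pi^\sigma)\}\le\sigma\{\xi(J)-\xi(F_\pi^\sigma)\}.\tag{12}$$
If the probe has a $\sigma$-witness, set $F_\pi^\sigma=P$.

### A.3 The event $E$

Let $E_1$ be the event that $\Lambda(J,F)\le\lambda_\pi$ for every probe $\pi$ and every $F\in\{P,F_\pi^+,F_\pi^-\}$. Since $M(L,B)\ge n/(L\wedge B)\ge n/\sqrt{LB}$,
$$\sum_{L^\circ,B^\circ}M(L^\circ,B^\circ)^{-1/q}\le(1-2^{-1/(2q)})^{-2}\le16q^2.$$
Lemmas 1(b) and 2(c), with $q\ge32$, now give
$$\mathbb P(E_1^c)\le3\cdot48q^3\cdot4(q+1)^2e^{-2q}\cdot16q^2\,\eta\le\eta/4.$$
By (11) and (12), on $E_1$ every probe that is significant with sign $\sigma$ has a $\sigma$-witness.

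Let $\pi_i$ be the probe built from $(s_i,e_i,B_i)$. Let $E_2$ be the event that
$$\Lambda(J,F)\le\lambda':=(1+1/q)^2(b+2q)$$
for every $\pi_i$ and each of its at most $4^q$ reference sets $F$. This is no restriction if $k=0$. Otherwise, by Lemma 1(b),
$$\mathbb P(E_2^c)\le k\,4^q\cdot4(q+1)^2e^{-2q}\,\eta/k\le\eta/4.$$
Put $E=E_1\cap E_2$, so that $\mathbb P(E)\ge1-\eta/2$. We work on $E$ from now on.

For the probe $\pi_i$, write $\rho_i=\rho^{\sigma_i}_{\pi_i}$ and $\rho_i'=\rho_{-\sigma_i}(|J|,|P|;\lambda')$. Note that $a_i=\log(M(L_i,B_i)/\eta)$, and that
$$M(L_i^\circ,B_i^\circ)\le8M(L_i,B_i),\qquad 2q+\log8\le K,\qquad \frac{(1+1/q)^2}{1-4/q}\le1+\frac8q\le1+\frac\gamma2 .$$
Lemma 2(a), the scaling of $\rho_\sigma$, (4) and (7) therefore give
$$\rho_i+\rho_i'\le(1+\gamma/2)\,Z_{\sigma_i}(L_i,B_i;a_i+K,b+K)\le(1-\gamma/3)|z_i|.\tag{13}$$
By (A2) and (A3), $\theta$ takes a single value on the flanks of $\pi_i$, and that value plus $z_i$ on $J$. By (11) and (13), every reference set of $\pi_i$ satisfies
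$$\sigma_i\{\hat\theta(J)-\hat\theta(F)\}\ge|z_i|-\rho_i'>\rho_i .$$
Thus $\pi_i$ is significant, and it lies in $T_i$.

### A.4 Number of segments

The $2k$ endpoints $s_1<e_1<\dots<s_k<e_k$ are distinct by (A3). Say that an interval *covers* an endpoint $\tau$ if it contains both $\tau$ and $\tau+1$.

Take a significant probe and a witness $p<t<p'$. By Lemma 2(b), $[p,p']$ has at most $w+1$ points. As $\theta$ is not monotone there, (A1) shows that $[p,p']$ meets a signal segment. By (A2), $\nu$ is then constant on $[p,p']$, so $\theta$ can change there only at signal endpoints. Hence $[p,t]$ and $[t,p']$ cover different endpoints. It follows that any interval in which a significant probe lies covers at least two endpoints.

We claim that
$$e_i<r_i\le e_i+B_i\qquad(1\le i\le k).$$
Suppose that $i=1$, or that the claim holds for $i-1$. Then $r_{i-1}\le s_i-B_i$ by (A3). So $\pi_i$ is available in step 2, and $r_i\le e_i+B_i$. The interval $(r_{i-1},r_i]$ covers two endpoints, none of them before $s_i$, so $r_i>e_i$. This proves the claim.

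The interval $(r_k,n]$ covers no endpoint, so step 2 stops with $\hat k=k$. This includes the case $k=0$. The same induction from the right gives $s_i-B_i\le l_i<s_i$. Consequently $V_i$ contains $T_i$, meets no other segment, and covers only the endpoints $s_i$ and $e_i$.

### A.5 Segment positions

A witness for a significant probe lying in $V_i$ must have $p\le s_i<t\le e_i<p'$. The probe therefore has sign $\sigma_i$ and $\max J>s_i$. Since $\pi_i$ has $\max J\le e_i$, step 4(a) returns $\sigma=\sigma_i$ and $t_i\in I_i$. Using $L_i+B_i\le w$, we obtain
$$T_i\subset W_i\subset(s_i-w,e_i+w].$$
So $\theta$ equals a constant $\bar\nu$ on $W_i\setminus I_i$, and equals $\bar\nu+z_i$ on $I_i$.

On $E_1$, inequalities (10) and (11) give
$$U\le\sigma\bar\nu+|z_i|,\qquad U'\ge\sigma\bar\nu .$$
On $E_2$, the probe $\pi_i$ gives, by (11) and (13),
$$U\ge\sigma\bar\nu+|z_i|-\rho_i'-\rho_i\ge\sigma\bar\nu+\frac{\gamma|z_i|}{3},\qquad U'\le\sigma\bar\nu+\rho_i'+\rho_i\le\sigma\bar\nu+|z_i|-\frac{\gamma|z_i|}{3}.$$
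Averaging these bounds yields
$$\gamma|z_i|/6\le\sigma(c_i-\bar\nu)\le|z_i|-\gamma|z_i|/6.\tag{14}$$

In step 4(c), compare the maximiser with the feasible interval $(\hat s_i,e_i]$. There are two ways in which they can differ, with $j\ge1$:

* If $\hat e_i=e_i+j$, then $A=(e_i,e_i+j]$ is at level $\bar\nu$ and $\sigma(\hat\theta(A)-c_i)\ge0$. By (14), $\sigma\xi(A)\ge\gamma|z_i|/6$.
* If $\hat e_i=e_i-j$, then $A=(e_i-j,e_i]\subset I_i$ and $\sigma(\hat\theta(A)-c_i)\le0$. By (14), $\sigma\xi(A)\le-\gamma|z_i|/6$.

The two resulting events involve only fixed nested sets and fixed thresholds. By Lemma 1(a) and (1), each occurs for some $j\ge y$ with probability at most $e^{-\gamma^2\Delta_iy/36}$. The argument for $\hat s_i$ is symmetric, which proves (8). Summing over the $2k$ endpoints, with $y=36\log(8k/\eta)/(\gamma^2\Delta_i)$, adds at most $\eta/2$ to $\mathbb P(E^c)$. This proves (9). ∎

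## B Proof of Theorem 2 (Lower bound)

### B.1 The configurations

Put $\ell=L+B$ and $N=\lfloor n/(3\ell)\rfloor\ge2k$. Take $N$ disjoint cells of $3\ell$ consecutive points. In the middle third of each cell, place $S$ disjoint *slots*:

* In case (i), use $S=\lfloor\ell/L\rfloor$ slots of length $L$, and put $a=a_0$, $B'=\infty$.
* In case (ii), use $S=1$ slot of length $\ell=w$, and put $a=\log(n/(w\eta))$, $B'=B$.

Let $a_-=(1-\gamma)(a-K)_+$ and $b_-=(1-\gamma)(b-K)_+$. By (4), $|z|\le Z_\sigma(L,B';a_-,b_-)$. The sets $\mathcal D$ are convex and contain the origin. Hence there are $(u,v)\in\mathcal D(L,B';a_-)$ and $(u',v')\in\mathcal D(L,B';b_-)$ with
$$(u-v)-(u'-v')=z.$$
Define three laws for the observations in a slot by the following levels.

| Law | First $L$ points | Remaining points (case (ii) only) |
|---|---|---|
| $G_0$ (no signal) | $v'-v$ | $v'-v$ |
| $G_1$ (signal) | $z$ | $0$ |
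| $H$ (intermediate) | $z+u'$ | $v'$ |

The levels of $H$ exceed those of $G_0$ by $(u,v)$, and those of $G_1$ by $(u',v')$. Therefore
$$\mathrm{KL}(H\|G_0)\le a_-,\qquad \mathrm{KL}(H\|G_1)\le b_- .$$
Changing measure through an intermediate law is classical in hypothesis testing (Blahut, 1974).

Give law $G_1$ to at most $k$ slots in distinct cells, give law $G_0$ to the other slots, and use level zero elsewhere. In case (i), $v=v'=0$, so the background is zero. In case (ii), the background changes at points at least $w$ apart, and it is zero throughout any cell containing a signal. In both cases each $T_i$ stays in its own cell. All these configurations thus belong to $\mathcal M$.

### B.2 A common component of the slot laws

Put
$$\alpha_0=\frac{4\eta}{(N-k+1)S},\qquad \alpha_1=\frac{4\eta}{k}.$$
Both are less than $1/2$. We have $N-k+1\ge N/2\ge n/(12\ell)$, and in case (i) also $S\ge\ell/(2L)$. Hence
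$$\log\frac1{2\alpha_0}\ge a-6,\qquad \log\frac1{2\alpha_1}\ge b-6.$$
We claim that, for $j=0,1$,
$$H\Big(\frac{dH}{dG_j}\le\frac1{2\alpha_j}\Big)\ge\frac34.\tag{15}$$

Let $D=\mathrm{KL}(H\|G_j)$. The claim is immediate if $D=0$, so suppose $D>0$. Under $H$, the log likelihood ratio has mean $D$. In the mean model its variance is $2D$.

In the variance model, an observation whose two levels differ by $y$ contributes variance $(e^y-1)^2/2$. We have
$$|e^y-1|\le2\sqrt{\psi(y)}+2\psi(y).$$
For $y\ge0$, this follows from $e^y-1=y+2\psi(y)$ and $\psi(y)\ge y^2/4$. For $y<0$, put $p=1-e^y$ and use $2\psi(y)=-p-\log(1-p)\ge p^2/2$. The total variance is therefore at most $4D+4D^2/(L\wedge B)\le4D+\gamma^2D^2/16$.

In either model, Chebyshev's inequality shows that, with probability at least $3/4$, the log likelihood ratio is at most
$$D+4\sqrt D+\gamma D/2\le(1+\gamma)D+8/\gamma .$$
For $j=0$, we have $0<D\le(1-\gamma)(a-K)$, so this is at most $a-K+8/\gamma\le a-6$. For $j=1$, it is likewise at most $b-6$. This proves (15).

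Let $H'$ be $H$ conditioned on both events in (15). Their intersection has probability at least $1/2$, so $G_j\ge\alpha_jH'$ as measures. There are thus probability laws $G_j'$ with
$$G_j=\alpha_jH'+(1-\alpha_j)G_j'\qquad(j=0,1).\tag{16}$$

### B.3 Comparing $k-1$ and $k$ segments

Let $\mathbb P_r$ be the law of the data when $r$ signal slots in distinct cells are chosen uniformly at random. Define $\mathbb P_*$ by choosing $k$ such slots and marking one of them uniformly. The marked slot gets law $H'$, the other chosen slots get $G_1'$, and all remaining slots get $G_0'$.

Expand the product laws using (16). In $\mathbb P_k$, keep the terms in which $H'$ occurs exactly once, in one of the $k$ signal slots. In $\mathbb P_{k-1}$, keep those in which it occurs exactly once, in one of the $(N-k+1)S$ slots of the cells without a signal. By symmetry, each retained part is a multiple of $\mathbb P_*$. Since $k\alpha_1=(N-k+1)S\alpha_0=4\eta$, both multiples equal
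$$4\eta(1-\alpha_1)^{k-1}(1-\alpha_0)^{NS-k}\ge4\eta(1-12\eta)>2\eta .$$
For any estimator $\hat k$, the events $\{\hat k\ne k-1\}$ and $\{\hat k\ne k\}$ together cover the sample space. Therefore
$$\mathbb P_{k-1}(\hat k\ne k-1)+\mathbb P_k(\hat k\ne k)>2\eta .$$
Some configuration in one of the two mixtures thus has error probability greater than $\eta$. ∎

## C Proof of Theorem 3 (Exact threshold)

In the mean model, $\omega_\pm(y)=\sqrt{2y}$. In the variance model, both functions are increasing and $\omega_\pm(y)\sim2\sqrt y$ as $y\to0$. It follows that
$$\omega_-(y)/\omega_+(y')\to0\tag{17}$$
whenever $y/y'\to0$ and, in the variance model, also $y\to0$.

Let $B'\in\{B,\infty\}$ and consider $Z_\sigma(L,B';a_0,b)$. By (4), changing $a_0$ by $o(a_0)$ multiplies it by $1+o(1)$. By concavity and (5), changing $b$ by at most a fixed $K$ produces a relative change of at most
$$\frac{2\,\omega_-(K/(L\wedge B'))}{\omega_+(a_0/(L\wedge B'))},$$
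which tends to zero by (17). For fixed $\gamma$, the terms $\pm K$ in Theorems 1 and 2 are therefore negligible. So is the term $2\log(1+L/B)$ in (7), which is $o(a_0)$ in both parts.

Condition (7) only weakens when a configuration has fewer than $k$ segments. Hence Theorem 1 applies throughout $\mathcal M$ once
$$|z|\ge(1+\gamma+o(1))\,Z_\sigma(L,B;a_0,b).\tag{18}$$

For (b), note that $b\le a_0$, because $k\le n/L$. Bounding the coordinate $v$ separately gives
$$0\le Z_\sigma(L,B;a_0,b)-Z_\sigma(L,\infty;a_0,b)\le2\,\omega_-(a_0/B).$$
Since $Z_\sigma(L,\infty;a_0,b)\ge\omega_+(a_0/L)$, (17) shows that
$$Z_\sigma(L,B;a_0,b)\sim Z_\sigma(L,\infty;a_0,b).\tag{19}$$
Part (b) now follows from (18), (19) and Theorem 2(i), with $\gamma=\epsilon/2$. The upper bound allows every admissible background, and the lower bound uses only a known one.

For (a), the upper bound is (18), again with $\gamma=\epsilon/2$. For the lower bound, it suffices to treat subsequences along which $\log(w/L)/a_0$ either tends to zero or stays above some $c>0$. In the first case, $\log(n/(w\eta))=a_0-o(a_0)$, and Theorem 2(ii) applies. In the second, $B/L\ge e^{ca_0}-1$, so both $B/L$ and $B/a_0$ tend to infinity. Then (19) holds, and Theorem 2(i) gives the required bound. ∎
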